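# A BUNDLE-TYPE METHOD WITH POLYNOMIAL ORACLE COMPLEXITY FOR SEMIALGEBRAIC LOWER-$C^2$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of oracle calls needed for nonconvex nonsmooth minimization when each call returns the function value and one subgradient. The objective is Lipschitz continuous, weakly convex and coercive, with constants controlled by a known number $L$. It is semialgebraic, with an unknown description of size at most a known $s$. We propose a deterministic bundle-type method that predicts cutting planes by a majority vote among the descriptions not yet refuted. It computes a proximal point to accuracy $\varepsilon$ with $\mathrm{poly}(s)\log\log(L/\varepsilon)$ calls, and an $\varepsilon$-stationary point with $\mathrm{poly}(s)\log(L/\varepsilon)\log\log(L/\varepsilon)$ calls. For all linear perturbations in the unit ball except a fraction $\beta$, it converges to a strict local minimizer of the perturbed function. After $\mathrm{poly}(s)\log(L/\beta)\log\log(L/\beta)$ calls, accuracy $\varepsilon$ then costs only $\mathrm{poly}(s)(\log\log(L/\varepsilon))^2$ further calls, so the convergence is superlinear with null steps counted. Approaching a local minimizer takes exponentially many calls if either weak convexity or the exceptional set is dropped. The results assume exact real arithmetic and count oracle calls only. The work between calls is not polynomially bounded.

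**Key words:** *nonconvex nonsmooth optimization, proximal bundle method, oracle complexity, semialgebraic function, superlinear convergence*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05, 14P10*

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

for a lower-$C^2$ function $f$ that is accessible only through an oracle. Given $x$, the oracle returns $f(x)$ and one arbitrary subgradient. Such functions occur in minimax problems, eigenvalue optimization and regression with nonconvex penalties.

Bundle methods assemble the answers of the oracle into a cutting-plane model. Hare and Sagastizábal [14, 15] extended them to lower-$C^2$ functions by modelling a convexification of $f$. Tang, Chen, Jian and Liu [29] combined this technique with the quasi-Newton steps of Chen and Fukushima [6], aiming at a method that converges both globally and superlinearly. Their rate theorem counts serious steps. It assumes, among other things, that the iterates converge, that the gradient of the Moreau envelope is semismooth, that the quasi-Newton matrices approach its generalized Jacobian, and that the proximal subproblems are solved accurately enough. This leaves three questions. How many null steps does that accuracy cost? How long does it take to reach the fast phase? For which functions can such hypotheses be secured?

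Other fast methods also have local guarantees. The $\mathcal{VU}$-algorithm [23] is superlinear in serious steps for structured convex functions. The methods of Lewis and Wylie [20] and of Gebken and Ulbrich [11] use higher derivatives of active pieces and a growth condition. The latter method is globalized in [12] under further regularity assumptions. Charisopoulos and Davis [5] obtain superlinear convergence from a first-order oracle for sharp problems with known optimal value. Almost every linear perturbation of a semialgebraic function has well-behaved minimizers [9], and Davis and Jiang [8] converge to them locally at a nearly linear rate.

The global bounds are much weaker. For weakly convex functions, $O(\varepsilon^{-4})$ calls give an $\varepsilon$-stationary point [7], and lower bounds polynomial in $1/\varepsilon$ hold in high dimension [4, 21]. Even convex problems need order $n\log(1/\varepsilon)$ calls for small $\varepsilon$ [25]. For general Lipschitz functions, several local guarantees require exponentially many calls [18, 19].

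The hard functions of [4, 25] become longer to write down as $\varepsilon$ decreases, whereas an objective in an application has a fixed formula. We show that merely knowing that such a formula exists changes the complexity. Suppose that $f$ is Lipschitz, weakly convex and coercive with a known constant $L$, and has a semialgebraic description of size at most $s\ge n$ (Assumption 2.2). Neither the form of the description nor its real coefficients are known. We prove the following.

**(A)** A proximal point can be computed to accuracy $\varepsilon$ with $\mathrm{poly}(s)\log\log(L/\varepsilon)$ calls (Theorem 4.3). The same bound holds for minimizing $f$ when it is convex (Corollary 4.4).

**(B)** An $\varepsilon$-stationary point can be found with $\mathrm{poly}(s)\log(L/\varepsilon)\log\log(L/\varepsilon)$ calls (Theorem 4.5).

**(C)** For all $v$ in the unit ball outside a set of relative volume $\beta$, a strict local minimizer of $f-\langle v,\cdot\rangle$ can be located to distance $\varepsilon$ with

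$$\mathrm{poly}(s)\Big[\log\frac L\beta\,\log\log\frac L\beta+\Big(\log\log\frac L\varepsilon\Big)^2\Big] \tag{1.2}$$

calls (Theorem 5.4).

Statement (C) is the main result. The bounds are uniform over the class and polynomial in the dimension. They involve no growth constant, Łojasiewicz exponent or constraint qualification, and $f$ may have exponentially many smooth pieces. We know of no earlier superlinear bound of this global and uniform kind for the subgradient oracle, even for convex semialgebraic functions.

We use the information-based model of [25], in which answers are exact and computation between calls is free. Our method performs very large computations and is not proposed as a practical solver. A polynomial bound on the total work in (B) should not be expected, since finding KKT points of box-constrained quadratic programs is CLS-complete [10].

Several ingredients come from elsewhere. Majority voting is the halving algorithm of learning theory [22]. Komargodski, Naor and Yogev [17] showed that discrete total search problems with short descriptions have small query complexity, and the proof of (B) follows that idea. Counting semialgebraic hypotheses by sign patterns is as in [13]. Lemmas 4.1 and 5.2 are quantitative Sard theorems in the spirit of Yomdin [31]; see [3] for a qualitative nonsmooth version. The main new step is Proposition 3.5. It shows that cutting planes tangent to a known algebraic hypersurface need to be examined only on a set whose size is polynomial in $\log(1/\varepsilon)$.

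Section 2 collects the assumptions and the algebraic tools. Section 3 develops the algorithm. Section 4 proves (A) and (B), and Section 5 proves (C). Lower bounds follow in Section 6 and conclusions in Section 7.

We write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $\mathbf u_i$ for the coordinate vectors. Logarithms have base 2, and $\varepsilon,\beta\in(0,1/2]$. The symbol $\mathrm{poly}(s)$ stands for $s^c$, where the absolute constant $c$ may change from line to line.

## 2 Preliminaries

**Definition 2.1.** Let $s\ge\max\{n,2\}$. A function $f:\mathbb R^n\to\mathbb R$ has *size at most $s$* if

$$t=f(x)\iff \exists u\in\mathbb R^s\ \forall w\in\mathbb R^s:\ \Phi(x,t,u,w),$$

where $\Phi$ is formed with "and" and "or" from at most $s$ occurrences of strict or weak polynomial inequalities of degree at most two. The coefficients are arbitrary real numbers.

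**Assumption 2.2.** Numbers $s$ and $L\ge2$ are known such that:

(1) $f$ has size at most $s$, $f$ is $L$-Lipschitz, and $f+\frac12\|\cdot\|^2$ is convex;

(2) $f(0)=0$, and $f(x)\ge\|x\|+1$ whenever $\|x\|\ge L$.

We denote the class of these functions by $\mathcal F$.

**Remark 2.3.** (a) A function computed by $N$ operations $+,-,\times,\div,\sqrt{\cdot},\max$ has size $O(n+N)$, as one sees by introducing a variable for each intermediate result. The maximum of a quadratic $q(x,u)$ over a compact set of $u$ given by quadratic inequalities has size linear in the number of variables and constraints. The largest eigenvalue of a symmetric matrix whose entries are computed by such operations also has polynomial size.

(b) The global form of Assumption 2.2 is a normalization. Let $f$ be lower-$C^2$ on $\mathbb R^n$ and of size at most $s$, with $\{f\le f(0)+M_0\}\subseteq\mathbb B_r$ for some $M_0>0$. On $\mathbb B_{3r}$ it is Lipschitz and has a finite convexification threshold $\eta\ge1$ [27, Theorem 10.33]. Replace it by $\max\{(f(x)-f(0))/\eta,\ C(\|x\|-2r)\}$ on $\mathbb B_{3r}$ and by $C(\|x\|-2r)$ elsewhere. For large $C$, the new function satisfies Assumption 2.2 with size $O(s)$ and a suitable $L$. Up to the normalization, the level set and the values on it are unchanged.

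For $\|v\|\le1$, put $f_v:=f-\langle v,\cdot\rangle$. With the prox-parameter fixed at 2, define

$$e_v(x):=\min_y\{f_v(y)+\|y-x\|^2\},\qquad G_v(x):=2(x-p_v(x)),$$

where $p_v(x)$ is the unique minimizer. As usual, $x$ is called *$\varepsilon$-stationary* for $f_v$ if $\|G_v(x)\|\le\varepsilon$.

**Lemma 2.4.** *Under Assumption 2.2(1), the following hold.*

(1) *$e_v\le f_v$, and $\nabla e_v(x)=G_v(x)\in\partial f_v(p_v(x))$. If $G_v(x)=0$, then $e_v(x)=f_v(x)$.*

(2) *$G_v$ is 2-Lipschitz.*

(3) *$p_v(x)=p_0(x+v/2)$ and $G_v(x)=G_0(x+v/2)-v$.*

*Proof.* Item (1) is standard [7, Lemma 2.2], and (3) follows by completing the square. For (2), write $\Delta$ for the increment between two points. Weak convexity gives $\langle\Delta G_v,\Delta p_v\rangle\ge-\|\Delta p_v\|^2$. Hence $\|\Delta x\|^2=\|\Delta p_v+\frac12\Delta G_v\|^2\ge\frac14\|\Delta G_v\|^2$. □

We use four facts from algebraic geometry.

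**(F1)** Consider a first-order formula over the reals with $\omega$ quantifier blocks, $k$ variables in total, and $m$ polynomials of degree at most $d$, where $k,m,d\ge2$. It is equivalent to a quantifier-free formula whose polynomials have number and degrees at most $(md)^{k^c}$, with $c$ depending only on $\omega$ [26], [2, Chapter 14].

**(F2)** A family of $m$ polynomials of degree at most $d$ on $\mathbb R^D$ realizes at most $(cmd)^D$ sign vectors in $\{-,0,+\}^m$, for an absolute constant $c$ [2, Chapter 7].

**(F3)** Let $W\subseteq\mathbb C^D$ be an irreducible variety, and let the polynomial $P$ not vanish identically on $W$. The irreducible components of $W\cap\{P=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $\deg W\deg P$ [16].

**(F4)** A semialgebraic function is of class $C^2$ near every point of its domain outside a semialgebraic null set [30, Chapter 7].

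Call a set *simple* if it is defined by a formula with $O(1)$ quantifier blocks, $\mathrm{poly}(s)$ variables, and $2^{\mathrm{poly}(s)}$ polynomials of degree $2^{\mathrm{poly}(s)}$. The coefficients are unrestricted. A map is simple if its graph is. Every simple set below is built in a bounded number of steps, so the implied constants are absolute.

**Lemma 2.5.** (1) *A simple set is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $2^{\mathrm{poly}(s)}$.*

(2) *It meets every line in at most $2^{\mathrm{poly}(s)}$ intervals, points included.*

(3) *Let $\mathrm{poly}(s)$ simple real functions be defined on $T\subseteq\mathbb R$. Up to finitely many points, $T$ is a union of $2^{\mathrm{poly}(s)}$ open intervals on each of which all the functions are $C^1$ and monotone.*

*Proof.* Item (1) is (F1), and (2) follows by counting roots. For (3), consider for each function the three sets of points near which it is $C^1$ and at which its derivative is positive, zero or negative. They are simple, and by (F4) they cover $T$ up to a finite set. Apply (2). □

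A description of size $s+2$ consists of a *shape* and a coefficient vector $\theta\in\mathbb R^D$, where $D=O(s^3)$. The shape specifies the Boolean structure and which inequalities are strict, so there are $2^{O(s)}$ shapes. For each shape, the set $\Gamma$ of triples $(\theta,y,t)$ satisfying the formula is simple.

**Lemma 2.6.** (1) *Fix $m\ge2$ tests, each of the form "$\varphi(y)\le t$" or "$\varphi(y)=t$ and $\varphi\ge t+\langle g,\cdot-y\rangle$". The functions $\varphi$ of size at most $s+2$ produce at most $m^{\mathrm{poly}(s)}$ vectors of outcomes.*

(2) *For $0<\xi\le1/2$, there is a finite set $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|\le\mathrm{poly}(s)\log(L/\xi)$ such that every $f\in\mathcal F$ is within $\xi$ of a member of $\mathcal N$, uniformly on $\mathbb B_L$.*

*Proof.* For a fixed shape, each test defines a simple set of vectors $\theta$. Lemma 2.5(1) and (F2) give (1).

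For (2), use the tests $\varphi(y)\le t$ with $y$ in a $\xi/(4L)$-net of $\mathbb B_L$ and $t\in\frac\xi2\mathbb Z\cap[-L^2,L^2]$. There are $(L/\xi)^{O(n)}$ tests. Two members of $\mathcal F$ with the same outcomes differ by at most $\xi/2$ on the net, hence by at most $\xi$ on $\mathbb B_L$. Choose one member for each vector of outcomes. □

## 3 Algorithm Development

The method has an inner and an outer level. The inner procedure computes proximal points, and its oracle calls play the role of null steps. The outer level selects prox-centers, first by a vote and then by quasi-Newton steps.

### 3.1 Bundles for the convexified function

Fix a prox-center $x$. Then $p_0(x)-x$ is the minimizer of

$$h(y):=f(x+y)+\|y\|^2. \tag{3.1}$$

An oracle for $f$ provides one for $h$. The function $h$ has size at most $s+2$ and belongs to the class

$$\mathcal H:=\{h:\ h-\tfrac12\|\cdot\|^2\text{ is convex and }h-\|\cdot\|^2\text{ is }L\text{-Lipschitz}\}.$$

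Put $K:=[-L,L]^n$ and $\Lambda:=3nL$. At points of $K$, the subgradients of any $h\in\mathcal H$ have norm at most $\Lambda$.

For $0\le k\le n$, let $\Pi_k$ be the projection onto coordinates $k+1,\dots,n$. For $u\in\mathbb R^k$, let $y_h(u)$ minimize $h$ over the points whose first $k$ coordinates equal $u$. The optimality condition gives

$$\|\Pi_k y_h(u)\|\le L/2. \tag{3.2}$$

A *bundle element* of $h$ is a triple $(y,t,g)$ with $t=h(y)$ and $g\in\partial h(y)$. We call $y$ its base point. The next lemma says that consistency of a bundle can be checked on pairs. Interpolation conditions of this type are known; see [28].

**Lemma 3.1.** *Consider a finite nonempty set of triples. If every two of them, equal or not, are bundle elements of a common function in $\mathcal H$, then all are bundle elements of a single function in $\mathcal H$.*

*Proof.* After subtracting $\|\cdot\|^2$, we deal with $L$-Lipschitz functions $\varphi$ for which $\varphi+\frac12\|\cdot\|^2$ is convex. For a triple $(y,t,g)$ of such a function, define

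$$\begin{aligned}c(y+z)&:=t+\min_{\|a\|\le L}\{\langle a,z\rangle+\tfrac12\|a-g\|^2\}\\&=t+\langle g,z\rangle-\tfrac12\|z\|^2+\tfrac12\operatorname{dist}(g-z,\mathbb B_L)^2.\end{aligned}$$

The first expression shows that $c$ is $L$-Lipschitz. The second shows that $c+\frac12\|\cdot\|^2$ is convex, $c(y)=t$ and $\nabla c(y)=g$.

The minimizing $a$ is the projection of $g-z$ onto $\mathbb B_L$. With $z':=g-a$, the vector $z'-z$ is normal to $\mathbb B_L$ at $a$, so $\langle a,z-z'\rangle=-L\|z-z'\|$. Hence every $\varphi$ having this triple satisfies

$$c(y+z)=t+\langle g,z'\rangle-\tfrac12\|z'\|^2-L\|z-z'\|\le\varphi(y+z')-L\|z-z'\|\le\varphi(y+z).$$

By the hypothesis on pairs, no function $c$ exceeds the prescribed value at any base point. The maximum of these functions therefore interpolates all the triples. □

A *$(k,\delta)$-certificate at $(\bar y,\bar t)\in K\times\mathbb R$* consists of triples $(y^i,t^i,g^i)$, $i=0,\dots,n$, not necessarily distinct, and weights $\lambda_i\ge0$ summing to one, such that

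$$\|g^i\|\le\Lambda,\quad\|y^i-\bar y\|\le\delta,\quad|t^i-\bar t|\le\Lambda\delta,\quad\Big\|\Pi_k\sum_i\lambda_ig^i\Big\|\le\delta. \tag{3.3}$$

For $k=0$, this is a form of the usual aggregate stopping test; compare [24].

**Lemma 3.2.** *If bundle elements of $h\in\mathcal H$ form a $(0,\delta)$-certificate, then the minimizer $p$ of $h$ satisfies $\|\sum_i\lambda_iy^i-p\|^2\le2\Lambda\delta$.*

*Proof.* Strong monotonicity of $\partial h$ and (3.2) give

$$\sum_i\lambda_i\|y^i-p\|^2\le\sum_i\lambda_i\langle g^i,y^i-p\rangle\le\Lambda\delta+\delta\|\bar y-p\|\le2\Lambda\delta.$$

Now use convexity of the squared norm. □

### 3.2 Predicting bundle elements

The inner procedure maintains a nonzero squarefree real polynomial $Q(y,t)$ and conjectures that it vanishes on the graph of $h$. A point $y$ *refutes* $Q$ if $Q(y,h(y))\ne0$.

**Lemma 3.3.** *There is a rule for choosing an initial $Q$, and for replacing it after each refutation, with the following property. For every $h$ of size at most $s+2$, all the polynomials have degree at most $2^{\mathrm{poly}(s)}$, and at most $D$ refutations occur.*

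*Proof.* Let $\mathcal P$ consist of the polynomials $P(\theta,y,t)$ in quantifier-free descriptions of the sets $\Gamma$, over all shapes. Their degrees sum to some $d_0\le2^{\mathrm{poly}(s)}$. Let $\theta_h$ be a coefficient vector for $h$. For every $y$, there is $P\in\mathcal P$ with

$$P(\theta_h,y,h(y))=0,\qquad P(\theta_h,y,\cdot)\not\equiv0. \tag{3.4}$$

Otherwise all signs would be constant for $t$ near $h(y)$, and the graph of $h$ would contain a vertical segment.

Keep a finite list $\mathcal W$ of irreducible varieties in $\mathbb C^D$, initially $\{\mathbb C^D\}$. Call $(W,P)\in\mathcal W\times\mathcal P$ *proper* if $P(\theta,\cdot,\cdot)\not\equiv0$ for some $\theta\in W$. For each proper pair, choose such a $\theta$ and take the real or the imaginary part of $P(\theta,\cdot,\cdot)$, whichever is nonzero. Let $Q$ be the squarefree part of the product of these polynomials.

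Suppose that $y$ refutes $Q$. Then, for every proper pair, $P(\cdot,y,h(y))$ does not vanish identically on $W$. Replace $\mathcal W$ by the irreducible components of the sets $W\cap\{P(\cdot,y,h(y))=0\}$, taken over all proper pairs. By (3.4), some member still contains $\theta_h$.

By (F3), after $j$ refutations the members have dimension $D-j$ and total degree at most $d_0^j$. The list is never empty, so $j\le D$. Also $\deg Q\le d_0^{D+1}$. □

Call $y$ *regular* for $Q$ if $Q(y,\cdot)$ is nonzero and has no multiple real root. Regular points are dense because $Q$ is squarefree. The bundle elements predicted by $Q$ form the set

$$\mathcal J(Q):=\{(y,t,g):\ Q(y,t)=0,\ \ \partial_tQ(y,t)\ne0,\ \ \nabla_yQ(y,t)+\partial_tQ(y,t)\,g=0\}.$$

Each base point carries at most $\deg Q$ of them, and distinct ones have distinct values $t$.

**Lemma 3.4.** *Let $h\in\mathcal H$. If the answer $(y,h(y),g)$ at a regular point is not in $\mathcal J(Q)$, then at most one further call yields a point that refutes $Q$.*

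*Proof.* Suppose that $y$ itself does not refute $Q$. Near $(y,h(y))$, the zero set of $Q$ is the graph of a smooth function $\psi$, and $z:=g-\nabla\psi(y)\ne0$. For small $\tau>0$,

$$h(y+\tau z)\ge h(y)+\tau\langle g,z\rangle>\psi(y+\tau z).$$

The known local Lipschitz bound for $h$ keeps $(y+\tau z,h(y+\tau z))$ in that neighborhood. Thus $y+\tau z$ refutes $Q$, and a suitable $\tau$ is determined by $Q$, $L$ and the answer at $y$. □

### 3.3 The proximal procedure

The following proposition is proved in Section 4.1. The function $h$ in it need not be semialgebraic.

**Proposition 3.5.** *Let $Q$ be nonzero and squarefree, of degree at most $2^{\mathrm{poly}(s)}$, and let $0<\delta\le1/2$. There is a finite set $S=S(Q,\delta)\subseteq K$ of regular points, with*

$$\log|S|\le\mathrm{poly}(s)\log\log(L/\delta),$$

*that has the following property. Suppose that $h\in\mathcal H$, and that for each $y\in S$ a bundle element of $h$ with base point $y$ is given and lies in $\mathcal J(Q)$. Then some of these elements form a $(0,\delta)$-certificate.*

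**Procedure Prox$(x,\varepsilon)$**

1. Define $h$ by (3.1), put $\delta:=\varepsilon^2/(2\Lambda)$, and take the initial $Q$ of Lemma 3.3.
2. Let $S:=S(Q,\delta)$, and let $J$ consist of the elements of $\mathcal J(Q)$ with base point in $S$. The *pattern* of a function is the set of its bundle elements that lie in $J$. Let $V$ be the set of patterns of all functions in $\mathcal H$ of size at most $s+2$.
3. Call an element of $J$ *elected* if it belongs to more than half of the patterns in $V$. If some $y\in S$ carries no elected element, put $Y:=\{y\}$. Otherwise, choose a $(0,\delta)$-certificate of elected elements, and let $Y$ be its set of base points.
4. Call the oracle of $h$ on $Y$.
   - If an answer is outside $J$, refute $Q$ by Lemma 3.4, replace it by Lemma 3.3, and go to Line 2.
   - If a certificate was chosen and the answers are exactly its elements, return $x+\sum_i\lambda_iy^i$.
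   - Otherwise, delete from $V$ every pattern that omits one of the answers, and go to Line 3.

### 3.4 The algorithm

For a given $v$, let $p^a(x,\zeta)$ be the output of Prox$(x+v/2,\zeta)$, and put $G^a(x,\zeta):=2(x-p^a(x,\zeta))$. The Hessian approximation $B(x,\tau)$ is the symmetric part of the matrix with columns

$$\frac{G^a(x+\tau\mathbf u_i,\tau^2/2)-G^a(x,\tau^2/2)}{\tau},\qquad i=1,\dots,n.$$

The median of $m$ numbers means the $\lceil m/2\rceil$th smallest.

**Algorithm 1: Bundle-type method with majority voting**

**Step 0. (Initialization)** Input $v\in\mathbb B_1$ and $0<\mu\le1/(100n)$. Put $\xi:=\mu^{10}$ and $k:=0$. Let $\mathcal N_0$ be the set of Lemma 2.6(2).

**Step 1. (Prox-center)** Let $m_k(x)$ be the median of the numbers $\varphi_v(x)$, $\varphi\in\mathcal N_k$. Choose a minimizer $x^k$ of the continuous function $m_k$ on $\mathbb B_L$.

**Step 2. (Trial points)** Let $w^k$ be a unit eigenvector for the least eigenvalue of $B(x^k,\mu^3)$. Let $y^k$ be a point with least value of $f_v$ among

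$$0,\qquad p^a(x^k,\xi/L),\qquad p^a(x^k+\mu^3w^k,\xi/L).$$

**Step 3. (Descent test)** If $f_v(y^k)<f_v(x^k)-2\xi$, put

$$\mathcal N_{k+1}:=\{\varphi\in\mathcal N_k:\ |\varphi-f|\le\xi\text{ at }x^k\text{ and at }y^k\},$$

increase $k$ by one, and go to Step 1. Otherwise, put $z^0:=x^k$ and $r_0:=4\mu^4$.

**Step 4. (Quasi-Newton steps)** For $j=0,1,\dots$, as long as the matrix is invertible, put

$$z^{j+1}:=z^j-B(z^j,r_j)^{-1}G^a(z^j,r_j^2/2),\qquad r_{j+1}:=r_j^2/\mu^3.$$

**Remark 3.6.** A successful descent test does not move the prox-center to $y^k$. It shows that the median model was wrong, and this eliminates half of the hypotheses, however small $\xi$ is.

## 4 Convergence Analysis

### 4.1 Construction of the test set

Fix $Q$ as in Proposition 3.5. Let $E_k(\delta)$ be the set of $(u,\bar t)\in\mathbb R^k\times\mathbb R$ for which some elements of $\mathcal J(Q)$ form a $(k,\delta)$-certificate at a point $(\bar y,\bar t)$, where $\bar y\in K$ has first $k$ coordinates $u$.

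This set is simple. It is defined directly from $Q$ for every $k$, so its complexity does not accumulate as coordinates are eliminated. We first show that it is thin.

**Lemma 4.1.** *For every $u$, the set $\{\bar t:(u,\bar t)\in E_k(\delta)\}$ has measure at most $2^{\mathrm{poly}(s)}\Lambda\delta$.*

*Proof.* For $\kappa>0$, let $T_\kappa$ be the subset obtained by also requiring $|\partial_tQ(y^i,t^i)|\ge\kappa$ for all $i$. These subsets increase to the whole set as $\kappa\downarrow0$, so it suffices to bound their measures uniformly.

For $\bar t\in T_\kappa$, the admissible tuples $(\bar y,(\lambda_i,y^i,t^i,g^i)_i)$ form a nonempty compact set. Select its lexicographic minimum. This takes one universal quantifier block, so each coordinate of the selection is a simple function of $\bar t$. By Lemma 2.5(3), it suffices to bound the length of an interval on which all these coordinates are $C^1$ and monotone.

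Let a dot denote differentiation in $\bar t$. Differentiating $Q(y^i,t^i)=0$ gives $\dot t^i=\langle g^i,\dot y^i\rangle$. Put

$$\ell_i:=t^i+\langle g^i,\bar y-y^i\rangle,\qquad A:=\sum_i\lambda_i\ell_i.$$

By (3.3), $|\ell_i-\bar t|\le2\Lambda\delta$, and therefore $|A-\bar t|\le2\Lambda\delta$. Since $\sum_i\dot\lambda_i=0$ and the first $k$ coordinates of $\bar y$ are constant,

$$\dot A=\sum_i\dot\lambda_i(\ell_i-\bar t)+\sum_i\lambda_i\langle\dot g^i,\bar y-y^i\rangle+\Big\langle\Pi_k\sum_i\lambda_ig^i,\ \Pi_k\dot{\bar y}\Big\rangle.$$

Consequently,

$$|\dot A|\le2\Lambda\delta\sum_i|\dot\lambda_i|+\delta\sum_i\|\dot g^i\|+\delta\|\dot{\bar y}\|.$$

By monotonicity, each $\lambda_i$ has variation at most 1, each coordinate of $g^i$ at most $2\Lambda$, and each coordinate of $\bar y$ at most $2L$. Thus $A$ has variation $O(n^2\Lambda\delta)$. Since $|A-\bar t|\le2\Lambda\delta$, the interval has length $O(n^2\Lambda\delta)$ as well. □

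The next lemma treats one coordinate. If a strongly convex function stays close to an algebraic curve on a suitable grid, its minimizer must be close to one of a few special abscissae of that curve.

**Lemma 4.2.** *Let $q(a,t)$ be a real polynomial of degree at most $d$ and of positive degree in $t$. Let $0<\rho\le(250d\Lambda)^{-2}$. There is a set $T\subseteq[-L,L]$ with $|T|=O(d^3\log^2(1/\rho))$ that has the following property.*

*Let $\psi$ be 1-strongly convex and $\Lambda$-Lipschitz on $[-L,L]$, with minimizer $a^*\in[-L/2,L/2]$. Suppose that, for every $a\in T$, the number $\psi(a)$ is within $\rho^3$ of a real zero of $q(a,\cdot)$. Then there are $a^-,a^+\in T$ with*

$$\rho\le a^*-a^-\le4\rho,\qquad\rho\le a^+-a^*\le4\rho. \tag{4.1}$$

*Proof.* We may take $q$ squarefree. Let $\mathcal S$ be the set of slopes $\pm2^j$ with $\rho^2\le2^j\le3\Lambda$. Let $\Sigma$ consist of the following points of $[-L,L]$:

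- the endpoints $\pm L$;
- the zeros of the resultant of $q$ and $\partial_tq$ with respect to $t$;
- the abscissae of common real zeros of $q_l$ and $\partial_aq_l+m\,\partial_tq_l$, for every irreducible factor $q_l$ of $q$ and every $m\in\mathcal S$ for which the second polynomial is nonzero.

In the last item the two polynomials are coprime, because the second has smaller degree. Bézout's theorem gives $|\Sigma|=O(d^2\log(1/\rho))$.

Over any open subinterval of $[-L,L]$ that avoids $\Sigma$, the real zeros of $q$ form at most $d$ disjoint analytic branches. Each branch either has constant slope or has a derivative that avoids $\mathcal S$.

Put $N:=41d$. Let $T$ consist of the points of $[-L,L]$ of the form

$$c\pm3\rho\quad\text{or}\quad c+i2^j/N,\qquad c\in\Sigma,\quad|i|\le3N,\quad\rho/2\le2^j\le L,$$

with integers $i$ and $j$. This set has the stated size. If $a^*$ is within $\rho$ of some $c\in\Sigma$, then $a^\pm:=c\pm3\rho$ satisfy (4.1). We show that the other case is impossible.

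Suppose that $\operatorname{dist}(a^*,\Sigma)>\rho$. Choose $j$ with $2^j\le\operatorname{dist}(a^*,\Sigma)<2^{j+1}$, and put $\Delta:=2^j/N$. The interval $I:=(a^*-N\Delta,a^*+N\Delta)$ avoids $\Sigma$, and $T$ contains an arithmetic progression of step $\Delta$ running through $I$. Since $\Delta\ge\rho/(82d)$,

$$8\rho^3\le\Delta^2,\qquad8\rho^2\le\Delta. \tag{4.2}$$

Take the $d+1$ largest points of this progression that do not exceed $a^*$. At two of them, $a_1<a_2$, the function $\psi$ is within $\rho^3$ of the same branch $\psi_1$. Strong convexity and the Lipschitz bound give

$$m_1:=\frac{\psi(a_1)-\psi(a_2)}{a_2-a_1}\in[\Delta/2,\Lambda].$$

The corresponding chord slope of $\psi_1$ differs from $-m_1$ by at most $2\rho^3/\Delta\le m_1/2$. So $-\psi_1'$ takes a value in $[m_1/2,3m_1/2]$. By (4.2), both $(m_1/4,m_1/2]$ and $[3m_1/2,3m_1)$ meet $\mathcal S$. Therefore

$$-3m_1\le\psi_1'\le-m_1/4\quad\text{on }I.$$

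Convexity gives $0\le\psi(a_2)-\psi(a^*)\le m_1(d+1)\Delta$. Hence

$$|\psi_1(a^*)-\psi(a^*)|\le3m_1(d+1)\Delta+\rho^3+m_1(d+1)\Delta\le10d\,m_1\Delta.$$

The same argument to the right of $a^*$ gives a branch $\psi_2$ and a number $m_2>0$ with $\psi_2'\ge m_2/4$ on $I$ and $|\psi_2(a^*)-\psi(a^*)|\le10d\,m_2\Delta$.

The two branches are distinct, since their slopes have opposite signs. The difference $\psi_2-\psi_1$ has derivative at least $(m_1+m_2)/4$ on $I$, and absolute value at most $10d(m_1+m_2)\Delta$ at $a^*$. It must vanish within distance $40d\Delta<N\Delta$ of $a^*$. This contradicts the disjointness of the branches. □

*Proof of Proposition 3.5.* For $u\in\mathbb R^{k-1}$ and any $\delta'>0$, the planar set

$$\{(a,t):(u,a,t)\in E_k(\delta')\}$$

is simple. Let $q_{u,\delta'}(a,t)$ be $t$ times the product of the nonzero polynomials in a quantifier-free description of it. Fix $d\le2^{\mathrm{poly}(s)}$ that bounds the degrees of all these products and is such that the measure in Lemma 4.1 is at most $d\Lambda\delta'$. Then

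$$(u,a,t)\in E_k(\delta')\ \Longrightarrow\ q_{u,\delta'}(a,\cdot)\text{ has a zero within }d\Lambda\delta'\text{ of }t. \tag{4.3}$$

Indeed, without such a zero all signs would be constant on an interval of length $2d\Lambda\delta'$ about $t$, contrary to Lemma 4.1.

Define

$$\delta_0:=\frac{\delta}{250d\Lambda},\qquad\rho_k:=\delta_{k-1}^4,\qquad\delta_k:=\rho_k^4\qquad(1\le k\le n).$$

Build a tree whose root is the empty tuple. The children of a node $u\in\mathbb R^{k-1}$ are the tuples $(u,a)$ with $a\in T(u)$, where $T(u)$ is given by Lemma 4.2 for $q_{u,\delta_k}$ and $\rho_k$. The leaves lie in $K$. Form $S$ by choosing, for each leaf, a regular point of $K$ within $\delta_n$ of it. Since $\log(1/\rho_k)\le16^n\log(1/\delta_0)$,

$$\log|S|=O\big(n(\log d+n+\log\log(1/\delta_0))\big)\le\mathrm{poly}(s)\log\log(L/\delta).$$

Now let $h$ and its bundle elements be given. We prove by downward induction on $k$ that, for every node $u\in\mathbb R^k$, some of these elements form a $(k,\delta_k)$-certificate at $(y_h(u),h(y_h(u)))$.

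For $k=n$, the single element based near the leaf suffices, because $\Pi_n=0$.

Assume the claim for $k$, and let $u\in\mathbb R^{k-1}$ be a node. Write $\rho:=\rho_k$, $\bar y:=y_h(u)$ and $\psi(a):=h(y_h(u,a))$. Partial minimization preserves 1-strong convexity. By (3.2), $\psi$ is $\Lambda$-Lipschitz on $[-L,L]$, and its minimizer $a^*=\bar y_k$ lies in $[-L/2,L/2]$.

For $a\in T(u)$, the induction hypothesis gives $(u,a,\psi(a))\in E_k(\delta_k)$. Since $d\Lambda\delta_k\le\rho^3$, (4.3) and Lemma 4.2 provide $a^\pm\in T(u)$ satisfying (4.1). Put $\bar y^\pm:=y_h(u,a^\pm)$. Strong convexity on the slice determined by $u$ gives

$$\tfrac12\|\bar y^\pm-\bar y\|^2\le\psi(a^\pm)-\psi(a^*)\le4\Lambda\rho. \tag{4.4}$$

Let $\bar g^\pm$ be the aggregate vectors $\sum_i\lambda_ig^i$ of the certificates at these two children. Averaging their subgradient inequalities at $\bar y$ gives

$$h(\bar y)\ge h(\bar y^\pm)-2\Lambda\delta_k+\langle\bar g^\pm,\bar y-\bar y^\pm\rangle.$$

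Here $h(\bar y)\le h(\bar y^\pm)$, and the first $k-1$ coordinates of $\bar y-\bar y^\pm$ vanish. By (3.2) and (3.3), the last $n-k$ coordinates contribute at most $L\delta_k$ in absolute value to the inner product. Thus $\bar g_k^\pm(a^*-a^\pm)\le3\Lambda\delta_k$, and (4.1) yields

$$\bar g_k^-\le3\Lambda\rho^3,\qquad\bar g_k^+\ge-3\Lambda\rho^3.$$

Some convex combination $\bar g$ of $\bar g^-$ and $\bar g^+$ therefore has $|\bar g_k|\le3\Lambda\rho^3$. It satisfies

$$\|\Pi_{k-1}\bar g\|\le3\Lambda\rho^3+\rho^4\le\rho^{1/4}=\delta_{k-1}.$$

By (4.4), all base points of the two certificates lie within $\sqrt{8\Lambda\rho}+\rho^4\le\delta_{k-1}$ of $\bar y$. Their values lie within $\Lambda\delta_{k-1}$ of $h(\bar y)$ by the Lipschitz bound. Carathéodory's theorem represents $\bar g$ with at most $n+1$ of these elements, which completes the induction.

At the root we obtain a $(0,\delta_0)$-certificate, and $\delta_0\le\delta$. □

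### 4.2 The number of null steps

**Theorem 4.3.** *Let $f$ satisfy Assumption 2.2(1). For every $x$, Procedure Prox$(x,\varepsilon)$ is well defined and returns a point within $\varepsilon$ of $p_0(x)$ after at most $\mathrm{poly}(s)\log\log(L/\varepsilon)$ oracle calls.*

*Proof.* Suppose that, in Line 3, every point of $S$ carries an elected element. Any two elected elements lie in a common pattern, so they are bundle elements of a common function in $\mathcal H$. By Lemma 3.1, all of them are bundle elements of one function in $\mathcal H$. Proposition 3.5, applied to that function, provides the certificate required in Line 3.

While $Q$ is fixed, the pattern of the true $h$ is never deleted. Each deletion removes at least half of $V$. This is clear when the queried point carries no elected element. Otherwise, some answer lies in $J$ and differs from the elected element with the same base point. The two elements then have different values, so no pattern contains both, and the majority is deleted.

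Since $|J|\le|S|\deg Q$, Lemma 2.6(1) shows that initially $\log|V|\le\mathrm{poly}(s)\log\log(L/\varepsilon)$. Each round uses at most $n+2$ calls, and Lemma 3.3 allows at most $D+1$ polynomials $Q$. This proves termination and the bound. At termination the certificate consists of true answers, so Lemma 3.2 gives the accuracy. □

**Corollary 4.4.** *Let $f$ be convex, $L$-Lipschitz and of size at most $s$, with a minimizer in $\mathbb B_L$, where $s$ and $L\ge2$ are known. A point $x$ with $f(x)\le\min f+\varepsilon$ can be found with $\mathrm{poly}(s)\log\log(L/\varepsilon)$ oracle calls.*

*Proof.* Put $M:=2L^2/\varepsilon$. The function $Mf$ has size at most $s$ and is $ML$-Lipschitz. Its proximal point $p$ at the origin satisfies $f(p)\le\min f+L^2/M$. Compute $p$ to accuracy $\varepsilon/(2L)$ by Theorem 4.3. □

### 4.3 Global convergence of Algorithm 1

**Theorem 4.5.** *Let $f$ satisfy Assumption 2.2, and let $v\in\mathbb B_1$ be arbitrary. Algorithm 1 reaches Step 4 after at most $\mathrm{poly}(s)\log(L/\mu)\log\log(L/\mu)$ oracle calls. If $k$ is the last index in Step 3, then*

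$$f_v(z^0)\le2\mu^{10},\qquad\|G_v(z^0)\|\le4\mu^5,\qquad e_v(z^0+\mu^3w^k)\ge e_v(z^0)-4\mu^{10}. \tag{4.5}$$

*In particular, $v=0$ and $\mu=\varepsilon/(100n)$ give an $\varepsilon$-stationary point of $f$ after $\mathrm{poly}(s)\log(L/\varepsilon)\log\log(L/\varepsilon)$ calls.*

*Proof.* Since the origin is a trial point, $f_v(y^k)\le0$, and Assumption 2.2(2) gives $y^k\in\mathbb B_L$. A member of $\mathcal N_0$ that approximates $f$ on $\mathbb B_L$ is therefore never deleted.

Suppose that the descent test holds. If $m_k(x^k)<f_v(x^k)-\xi$, then all $\varphi$ with $\varphi_v(x^k)\le m_k(x^k)$ are deleted. Otherwise,

$$m_k(y^k)\ge m_k(x^k)\ge f_v(x^k)-\xi>f_v(y^k)+\xi,$$

and all $\varphi$ with $\varphi_v(y^k)\ge m_k(y^k)$ are deleted. In both cases $|\mathcal N_{k+1}|\le|\mathcal N_k|/2$.

There are thus at most $1+\log|\mathcal N_0|$ rounds. Each uses $n+3$ runs of Prox and at most four other calls. Lemma 2.6(2) and Theorem 4.3 give the count.

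By Lemma 2.4(3) and the $2L$-Lipschitz continuity of $f_v$, every $z$ satisfies

$$f_v(p^a(z,\xi/L))\le e_v(z)-\tfrac14\|G_v(z)\|^2+2\xi.$$

When the test fails, every trial value is at least $f_v(z^0)-2\xi\ge e_v(z^0)-2\xi$. The three trial points give the three inequalities in (4.5). □

## 5 Superlinear Convergence Rate

We first show that, for most $v$, the Moreau envelope is smooth and nondegenerate near all its approximately stationary points in $\mathbb B_{2L}$. The constants are exponentially bad, but only their logarithms enter the number of calls.

**Definition 5.1.** A vector $v\in\mathbb B_1$ is *$\mu$-nondegenerate* for $f$ if the following holds at every $x\in\mathbb B_{2L}$ with $\|G_v(x)\|\le\mu$. The map $G_v$ is $C^2$ near $x$, its second derivative at $x$ has operator norm at most $1/\mu$, and $\nabla^2e_v(x)$ has no eigenvalue in $(-\mu,\mu)$.

**Lemma 5.2.** *There is an absolute constant $c_0$ with the following property. For $f\in\mathcal F$ and $0<\mu\le1$, the vectors that are not $\mu$-nondegenerate occupy at most the fraction $L^{s^{c_0}}\mu$ of the volume of $\mathbb B_1$.*

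*Proof.* Write $G:=G_0$. This map is simple and 2-Lipschitz, and its values lie in $\mathbb B_L$. Within the cube $[-3L,3L]^n$, define three sets:

- $A_1$ consists of the points near which $G$ is not $C^2$;
- $A_2$ consists of the other points at which $|\partial_l\partial_jG_i|>1/(n^2\mu)$ for some $i,j,l$, where $G_i$ is the $i$th component;
- $A_3$ consists of the points outside $A_1$ at which $DG$ has an eigenvalue in $(-\mu,\mu)$.

The definitions of derivatives and continuity use boundedly many quantifier blocks, so these sets are simple. By (F4), $A_1$ is null.

Fix $i,j,l$. The corresponding part of $A_2$ meets each line parallel to $\mathbf u_l$ in at most $2^{\mathrm{poly}(s)}$ intervals. On each interval, $\partial_jG_i$ is monotone, takes values in $[-2,2]$, and has slope exceeding $1/(n^2\mu)$ in absolute value. The interval thus has length at most $4n^2\mu$. Fubini's theorem gives $\operatorname{vol}A_2\le L^{\mathrm{poly}(s)}\mu$.

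The map $G$ multiplies volumes by at most $2^n$. On $A_3$ we have $|\det DG|\le2^{n-1}\mu$, so the area formula bounds the volume of $G(A_3)$. Altogether, $Z_0:=G(A_1\cup A_2\cup A_3)$ has volume at most $L^{\mathrm{poly}(s)}\mu$.

Put $Z_i:=Z_0+([-\mu,\mu]^i\times\{0\}^{n-i})$. Each $Z_i$ is obtained from $Z_0$ with one more quantifier block and lies in $[-2L,2L]^n$. Applying Lemma 2.5(2) on lines parallel to $\mathbf u_i$ gives

$$\operatorname{vol}Z_i\le\operatorname{vol}Z_{i-1}+2\mu\,2^{\mathrm{poly}(s)}(4L)^{n-1}.$$

Thus $\operatorname{vol}Z_n\le L^{\mathrm{poly}(s)}\mu$, while $\operatorname{vol}\mathbb B_1\ge n^{-n}$.

Finally, let $v\in\mathbb B_1\setminus Z_n$, $x\in\mathbb B_{2L}$ and $\|G_v(x)\|\le\mu$. By Lemma 2.4(3), the point $x+v/2$ of the cube has its image under $G$ within $\mu$ of $v$. It therefore lies outside $A_1\cup A_2\cup A_3$, which gives the properties in Definition 5.1. □

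**Lemma 5.3.** *Let $f$ satisfy Assumption 2.2, and let $v$ be $\mu$-nondegenerate, where $\mu$ is the parameter of Algorithm 1. Put $U:=z^0+\mathbb B_{\mu/4}$. Then $\nabla^2e_v$ is $(1/\mu)$-Lipschitz on $U$, and $\nabla^2e_v\succeq\mu I$ there. There is a point $x^*$ with $G_v(x^*)=0$ and $\|x^*-z^0\|\le4\mu^4$ such that*

$$f_v(x)\ge f_v(x^*)+\frac\mu2\|x-x^*\|^2\qquad\text{for all }x\in U. \tag{5.1}$$

*Moreover, whenever $x+\mathbb B_\tau\subseteq U$,*

$$\|B(x,\tau)-\nabla^2e_v(x)\|\le\sqrt n\,\tau/\mu. \tag{5.2}$$

*Proof.* By (4.5) and Lemma 2.4(2), $\|G_v\|\le\mu$ on $U$. Also $U\subseteq\mathbb B_{2L}$. Hence $H:=\nabla^2e_v$ is $(1/\mu)$-Lipschitz on $U$ and has no eigenvalue in $(-\mu,\mu)$ there.

Each difference quotient in the definition of $B(x,\tau)$ has error at most $\tau/(2\mu)+2\tau\le\tau/\mu$. Symmetrization does not increase the error in operator norm, so (5.2) follows.

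Suppose that $H(z^0)$ has an eigenvalue at most $-\mu$. For $\tau=\mu^3$, the error in (5.2) is at most $\mu/4$. The last vector $w^k$ then satisfies $\langle H(z^0)w^k,w^k\rangle\le-\mu/2$. Taylor's formula gives

$$e_v(z^0+\mu^3w^k)-e_v(z^0)\le4\mu^8-\frac{\mu^7}4+\frac{\mu^8}6\le-\frac{\mu^7}8<-4\mu^{10},$$

contrary to (4.5). Thus $H(z^0)\succeq\mu I$, and by continuity the same holds throughout $U$.

Let $x^*$ minimize $e_v$ over $U$. Strong convexity gives $\|x^*-z^0\|\le\|G_v(z^0)\|/\mu\le4\mu^4$. So $x^*$ is an interior point of $U$, and $G_v(x^*)=0$. Now (5.1) follows from strong convexity of $e_v$, together with $f_v\ge e_v$ and $f_v(x^*)=e_v(x^*)$. □

**Theorem 5.4.** *Let $f$ satisfy Assumption 2.2, and run Algorithm 1 with*

$$\mu:=\frac{\beta}{100\,n\,L^{s^{c_0}}}.$$

*For all $v\in\mathbb B_1$ outside a set of relative volume at most $\beta$, which depends on $f$, the following hold.*

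(1) *The sequence $\{z^j\}$ is well defined and converges to a local minimizer $x^*$ of $f_v$ satisfying (5.1). More precisely,*

$$\|z^j-x^*\|\le r_j=\mu^3(4\mu)^{2^j}.$$

(2) *For every $\varepsilon$, the first iterate with $r_j\le\varepsilon$ is obtained after a total number of oracle calls bounded by (1.2).*

*In particular, the convergence is R-superlinear with respect to the total number of oracle calls.*

*Proof.* By Lemma 5.2, we may assume that $v$ is $\mu$-nondegenerate. Let $x^*$ be given by Lemma 5.3. Then $\|z^0-x^*\|\le r_0$.

Suppose that $\|z^j-x^*\|\le r_j$. The ball $z^j+\mathbb B_{r_j}$ lies within distance $3r_0$ of $z^0$, hence in $U$. Write

$$B_j:=B(z^j,r_j),\qquad H_j:=\nabla^2e_v(z^j),\qquad G_j^a:=G^a(z^j,r_j^2/2).$$

By (5.2), $\|B_j-H_j\|\le\sqrt n\,r_j/\mu\le\mu/2$. Thus $B_j$ is invertible and $\|B_j^{-1}\|\le2/\mu$. We have

$$B_j(z^{j+1}-x^*)=(B_j-H_j)(z^j-x^*)+\big[H_j(z^j-x^*)-G_v(z^j)\big]+\big[G_v(z^j)-G_j^a\big].$$

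Therefore

$$\|z^{j+1}-x^*\|\le\frac2\mu\Big(\frac{\sqrt n}\mu+\frac1{2\mu}+1\Big)r_j^2\le\frac{4\sqrt n}{\mu^2}\,r_j^2\le\frac{r_j^2}{\mu^3}=r_{j+1}.$$

Solving the recursion for $r_j$ proves (1).

Since $\log(L/\mu)\le\mathrm{poly}(s)\log(L/\beta)$, Theorem 4.5 bounds the calls before Step 4 by the first term of (1.2). There are $O(\log\log(L/\varepsilon))$ indices $j$ with $r_j>\varepsilon$. Each uses $O(n)$ runs of Prox with a tolerance larger than $\varepsilon^2/2$. Theorem 4.3 gives the second term of (1.2).

For fixed $s$, $L$ and $\beta$, the bound (1.2) is $o(\log(1/\varepsilon))$, which is the last assertion. □

**Remark 5.5.** The perturbation may be very small. Draw $v$ uniformly from $\mathbb B_\sigma$, where $0<\sigma\le1$, and apply Theorem 5.4 with $\beta\sigma^n$ in place of $\beta$. With probability at least $1-\beta$, the bound (1.2) then holds with $L/(\beta\sigma)$ in place of $L/\beta$. So the number of calls remains polynomial even when both the perturbation and the failure probability are exponentially small in $s$.

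## 6 Lower Bounds

The first theorem shows that, for fixed $s$ and $L$, the dependence on $\varepsilon$ in Corollary 4.4 is optimal. It also shows that the dependence on $\varepsilon$ in Theorem 4.5, and on $\beta$ in Theorem 5.4, is optimal up to a doubly logarithmic factor.

**Theorem 6.1.** *Let $n=1$, and let $s$ and $L$ be suitable absolute constants. In the worst case, every deterministic method needs:*

(1) *$\Omega(\log\log(1/\varepsilon))$ calls for the task of Corollary 4.4;*

(2) *$\Omega(\log(1/\varepsilon))$ calls to find an $\varepsilon$-stationary point of $f\in\mathcal F$;*

(3) *$\Omega(\log(1/\beta))$ calls to come within $\beta$ of a local minimizer of $f_v$, for every $f\in\mathcal F$ and all $v$ outside a fraction $\beta$ of $[-1,1]$.*

*Proof.* In each case we give $M$ functions attached to disjoint intervals, such that no output is correct for two of them. Outside the interval of a function, the answer depends only on the query point and on the side on which that interval lies. An adversary can then retain at least $(M'-1)/2$ of $M'$ remaining functions at each call. Hence $\log M-O(1)$ calls are needed.

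(1) Put $\kappa:=(5\varepsilon)^{1/3}$. For $\tau=8^{-j}\in[\kappa,1/8]$, let

$$f^\tau(x):=\max\Big\{-\kappa^2x,\ \max_{2\tau\le a\le1}(2ax-a^2)\Big\}.$$

To the left of $[\tau/2,2\tau]$ this equals $-\kappa^2x$. To the right it is positive and independent of $\tau$. Since $f^\tau(3\tau/4)=-3\kappa^2\tau/4$, every $\varepsilon$-minimizer lies in that interval. Here $M=\Omega(\log(1/\varepsilon))$.

(2) Let $\chi$ be the $C^1$ function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\chi''=4$ on $(0,\frac12)$ and $\chi''=-4$ on $(\frac12,1)$. For small $\tau>0$, put $w:=4\sqrt\tau$. For $\theta\in2w\mathbb Z$ with $[\theta,\theta+w]\subseteq[0,1]$, let

$$f^\theta(x):=\tau x\Big(2\chi\Big(\frac{x-\theta}w\Big)-1\Big)+4\max\{|x|-2,0\}.$$

The first term is $C^1$, with second derivative at most $16\tau/w^2=1$ in absolute value. So $f^\theta\in\mathcal F$ with $L=5$. That term equals $-\tau x$ to the left of $[\theta,\theta+w]$ and $\tau x$ to the right. Outside this interval, all subgradients have modulus at least $\tau$.

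For $\tau=2\varepsilon$, Lemma 2.4(1) places every $\varepsilon$-stationary point within $\varepsilon/2$ of the interval. Here $M=\Omega(\varepsilon^{-1/2})$.

(3) Use the same functions with $\tau=4\beta$. For $|v|\le2\beta$, all local minimizers of $f^\theta_v$ lie in $[\theta,\theta+w]$. For each $\theta$, the method must succeed on at least half of these $v$. Some fixed $v$ therefore works for at least half of the values of $\theta$, and the adversary argument applies to them. □

For local minimizers, both the exceptional set and weak convexity are needed to obtain a polynomial bound. The proof hides a cone of descent directions, a device also used in [19].

**Theorem 6.2.** *Let $n\ge2$. For $L=14$ and some $s=O(n)$, every deterministic method needs at least $e^{n/32}-1$ calls in the worst case to come within $1/10$ of a local minimizer of $f_v$ in each of the following settings:*

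(1) *$f\in\mathcal F$ and $v=0$;*

(2) *$f$ satisfies Assumption 2.2 except for the convexity of $f+\frac12\|\cdot\|^2$, the oracle returns Clarke subgradients, and $v\in\mathbb B_1$ is arbitrary.*

*Proof.* For a unit vector $a$, put $\ell(x):=\max\{\langle a,x\rangle-\|x\|/2,0\}$. In the two cases define, respectively,

$$\Psi(x):=\frac{\|x\|^2-8\ell(x)^2}{36},\qquad\Psi(x):=2\|x\|-8\ell(x).$$

Let $f:=\max\{\Psi,6(\|\cdot\|-1)\}$ on $\mathbb B_2$, and $f:=6(\|\cdot\|-1)$ elsewhere. Then $f=\Psi$ near $\mathbb B_{1/2}$, and the second expression is the larger one near the boundary of $\mathbb B_2$. The size, Lipschitz and growth conditions hold. The function $\ell^2$ has a Lipschitz gradient, and its Hessian is at most $\frac92I$ almost everywhere. So $f\in\mathcal F$ in case (1).

We claim that every local minimizer of $f_v$ has $\|x\|>1/2$ and $\langle a,x\rangle\ge\|x\|/2$.

The origin is not a local minimizer, since $f_v$ decreases along $a$. By homogeneity, a nonzero local minimizer in $\mathbb B_{1/2}$ would have $f_v(x)=0$, and hence $\ell(x)>0$. In case (1), such a point is not on the ray through $a$, and rotating it towards $a$ decreases $f$. In case (2), the gradient $6x/\|x\|-8a-v$ is nonzero. Finally, where $\langle a,x\rangle<\|x\|/2$, the function $f_v$ increases strictly along rays. This proves the claim.

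It follows that a correct output $x'$ is nonzero and satisfies $\langle a,x'\rangle\ge\|x'\|/4$.

Run the method on the radial function obtained by replacing $\ell$ with 0, returning the subgradient 0 at the origin. Suppose that it makes $N<e^{n/32}-1$ calls. For a fixed $x\ne0$ and a uniformly random $a$, the event $\langle a,x\rangle\ge\|x\|/4$ has probability at most $e^{-n/32}$ [1, Lemma 2.2]. Some $a$ therefore avoids this event at all nonzero queries, and at the output if that is nonzero. For this $a$, all the answers are valid for $f$, and the output is wrong. □

## 7 Conclusions

For semialgebraic lower-$C^2$ functions satisfying Assumption 2.2, global convergence and a superlinear rate can be combined in one bound on all oracle calls, provided a small set of linear perturbations is excluded. The bound is polynomial in the size of the unknown description. Without any perturbation, proximal points still cost doubly logarithmically many calls, and stationarity is reached at an almost linear global rate.

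The results concern information only. They rely on exact real arithmetic, the exponents in $\mathrm{poly}(s)$ inherited from quantifier elimination are large, and the votes range over very large sets. We do not know whether the square in (1.2) can be removed, or for which natural subclasses the test set and the vote can be implemented efficiently.
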